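# A Gap-Free Subspace Framework for Nuclear Norm Regularized Least Squares Problems: Nearly Matrix Multiplication Time for Bounded Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the nuclear norm regularized least squares (NNRLS) problem $\min_X\frac12\|CX-D\|_F^2+\mu\|X\|_*$ with a large number $\ell$ of right-hand sides. Let $N$ be the largest dimension of the data, let $\rho=\|C\|_2\|D\|_2/\mu$, and let $p\ge1$ be the number of singular values of $C^TD$ above $\mu$. The number $p$ never exceeds the rank of the solution. First, we construct a rational search subspace on which an error bound contracts at a rate that depends only on $p$ and on logarithmic factors. Second, restarting gives a deterministic algorithm that reaches objective error $\varepsilon\|D\|_F^2$ in $p^{\omega+3/2}N^\omega\,\mathrm{polylog}(N\rho/\varepsilon)$ operations. Here $\omega$ is an exponent of matrix multiplication, and arithmetic and small SVDs are exact. No strong convexity, spectral gap or strict complementarity is assumed. Third, if $C$ is accessible only through matrix-vector products and projected problems are solved exactly, then $\ell+p\rho\,\mathrm{polylog}(\rho/\varepsilon)$ products suffice.

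**Key words:** Nuclear norm regularization; Rational Krylov subspace; Restarted algorithm; Arithmetic complexity

**AMS:** 65F99, 65Y20, 90C22, 90C25

## 1 Introduction

Given $C\in\mathbb R^{m\times n}$, $D\in\mathbb R^{m\times\ell}$ and $\mu>0$, a standard way to fit $D$ by $CX$ with $X$ of low rank is to solve the nuclear norm regularized least squares (NNRLS) problem

$$
f_{\rm opt}=\min_{X\in\mathbb R^{n\times\ell}}\Big\{f(X):=\tfrac12\|CX-D\|_F^2+\mu\|X\|_*\Big\}.\tag{1}
$$

The problem appears in multi-task learning [17] and multivariate regression [13, 20], where $\ell$ counts tasks or responses and may be as large as $n$. Put $N=\max\{m,n,\ell\}$. Ordinary least squares, ridge regression and rank-constrained regression each take a few factorizations of order $N$, however ill-conditioned the data are. We ask whether (1) is about as cheap when its solution has low rank.

Proximal gradient methods [3, 17] compute an SVD at each step, and their iteration bounds are polynomial in $1/\varepsilon$ or in a condition number. Feng [7] projects (1) onto the block Krylov subspace of the block Paige-Saunders bidiagonalization (PSB) process and proves a rate of conjugate gradient type. Each step uses $2\ell$ matrix-vector products, and the convergence proof for the restarted method requires $C$ and the solution to have full column rank. That paper leaves open how to treat large $\ell$.

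Several methods exploit low rank. For strongly convex losses with condition number $\kappa$ on a nuclear norm ball, Allen-Zhu, Hazan, Hu and Li [1] need $O(\kappa\log(1/\varepsilon))$ partial SVDs. Garber [8] shows that low-rank projections suffice in a neighborhood of the solution whose size depends on a spectral gap. Active subspace methods [9] and factorization methods [11, 12] have rates that are local or involve problem-dependent constants. Sketching [2] reduces dimensions to a polynomial in $\operatorname{rank}(C)/\varepsilon$. Interior-point methods [15] depend only logarithmically on accuracy and scaling. However, they work with $\Theta(N^2)$ unknowns when $n$ and $\ell$ are of order $N$, and even the bound of [10] contains the term $N^{2\omega}$.

In this paper, we show that the cost of (1) is governed by

$$
p=\#\{i:\sigma_i(C^TD)>\mu\}.
$$

This number is at most the rank of the solution, and it can be much smaller. If $D=CX_0+E$ and $\mu\ge\|C^TE\|_2$, as is usual in statistics [13], then also $p\le\operatorname{rank}(X_0)$. If $p=0$, then $X=0$ is optimal, so we assume $p\ge1$. Let $\rho=\|C\|_2\|D\|_2/\mu$ and $0<\varepsilon<1$. We find $X$ with $f(X)-f_{\rm opt}\le\varepsilon\|D\|_F^2$ at the following costs.

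1. **Explicit data (Theorem 2, the main result).** In exact arithmetic, $p^{\omega+3/2}N^\omega\log^{O(1)}(2N\rho/\varepsilon)$ operations suffice. For bounded rank this is the cost of one matrix multiplication, up to logarithmic factors. We know of no earlier bound of this kind.
2. **Matrix-free data (Theorem 3).** If projected problems are solved exactly, $\ell+O(p\rho\log^3(2\rho/\varepsilon))$ products of $C$ or $C^T$ with a vector suffice. Thus $\ell$ is paid once instead of at every step.

Neither result needs a gap: any number of singular values of $C^TD$ may equal $\mu$ or lie just below it.

The main idea is the following. Outside a small right subspace, we replace the squared loss by a penalty that grows linearly. Up to a factor $O(\sqrt q)$ on matrices of rank $q$, this penalty can be expressed through logarithmically many quadratic forms in the factors of $X$. The components of the right factor outside the subspace can then be eliminated in closed form. What remains is a *convex* problem with few columns, and its solution identifies a good search subspace.

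We use several known ideas. The factored form of the nuclear norm is standard [18]. Moving only part of the way toward a low-rank trial point follows [1]. Lemma 2 applies the ADI argument for singular value decay [4, 16] to a Lyapunov inequality. The analysis in Section 5 follows the lower-model view of acceleration in [5, 14].

Section 2 collects preliminary results. Section 3 constructs and analyzes the search subspace, and Section 4 gives the restarted algorithm. Section 5 treats the matrix-free case, and Section 6 concludes.

We write $H=C^TC$ and $G=C^TD$. The range of $A$ is $\mathcal R(A)$, the trace inner product is $\langle\cdot,\cdot\rangle$, and $[A]_q$ is a truncated SVD of rank at most $q$. We count exact real operations, including square roots and comparisons. An SVD of order $t$ is charged $O(t^3)$ operations, and Theorem 2 uses it only for $t\le p\log^{O(1)}(2N\rho/\varepsilon)$. Finally, $\omega\in(2,3]$ is any number such that matrices of order $N$ can be multiplied in $O(N^\omega)$ operations. Positive definite matrices can be inverted at the same cost.

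## 2 Preliminaries

### 2.1 Optimality conditions

Let $X_{\rm opt}=U_1\Sigma_1V_1^T$ be the compact SVD of a minimizer of (1). Denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros. Put $R_{\rm opt}=D-CX_{\rm opt}$ and $S=C^TR_{\rm opt}/\mu$. Optimality means $S\in\partial\|X_{\rm opt}\|_*$, that is [19],

$$
\|S\|_2\le1,\qquad SV_1=U_1,\qquad S^TU_1=V_1.\tag{2}
$$

Expanding the square gives, as in [7],

$$
f(X)-f_{\rm opt}=\tfrac12\|C(X-X_{\rm opt})\|_F^2+\mu\big(\|X\|_*-\langle S,X\rangle\big).\tag{3}
$$

Both terms are nonnegative, and the second vanishes for $X=[X_{\rm opt}]_q$. Since $G=HX_{\rm opt}+\mu S$, Weyl's inequality gives $p\le\operatorname{rank}(X_{\rm opt})$.

**Lemma 1.** *The following assertions hold.*

(i) $\|R_{\rm opt}\|_2\le\|D\|_2$.

(ii) $\sigma_1\le\|D\|_2^2/(4\mu)$ *and* $\|X_{\rm opt}\|_F\le\|D\|_2\|D\|_F/(2\mu)$.

(iii) $\|D\|_2^2\,U_1^THU_1\succeq\mu^2I$.

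*Proof.* We may assume $X_{\rm opt}\ne0$. With $W=U_1\Sigma_1U_1^T$, (2) gives $X_{\rm opt}=WS$. Hence $D=(I+CWC^T/\mu)R_{\rm opt}$, which implies (i).

For the leading singular vectors $u,v$ of $X_{\rm opt}$,

$$
\mu=(Cu)^TR_{\rm opt}v\le\|Cu\|_2\|D\|_2-\sigma_1\|Cu\|_2^2\le\|D\|_2^2/(4\sigma_1).
$$

Moreover $\|X_{\rm opt}\|_F^2\le\sigma_1\|X_{\rm opt}\|_*$ and $\mu\|X_{\rm opt}\|_*\le f(0)$. This proves (ii).

For a unit vector $w$, (2) and (i) give $\mu=\|R_{\rm opt}^TCU_1w\|_2\le\|D\|_2\|CU_1w\|_2$, which is (iii). ∎

**Lemma 2.** *Suppose that $G$ has at most $p$ singular values above $\mu$, and let $h\ge1$ be an integer with $2^h\ge\|C\|_2\|D\|_2/\mu$. Then $\sigma_{jhp+i}\le9^{-j}\sigma_i$ for all $i,j\ge1$. In particular,*

$$
\|X_{\rm opt}-[X_{\rm opt}]_{jhp}\|_F\le9^{-j}\|X_{\rm opt}\|_F.
$$

*Proof.* Assume $X_{\rm opt}\ne0$ and let $B=U_1^THU_1$. By (2), $G^TU_1=V_1(\Sigma_1B+\mu I)$, so

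$$
U_1^T(GG^T-\mu^2I)U_1=\mu(B\Sigma_1+\Sigma_1B)+B\Sigma_1^2B.
$$

Thus $B\Sigma_1+\Sigma_1B$ is bounded above by a positive semidefinite matrix of rank at most $p$. For $a>0$ and $r_a(x)=(x-a)/(x+a)$, the same is true of

$$
\Sigma_1-r_a(B)\Sigma_1r_a(B)=2a(B+aI)^{-1}(B\Sigma_1+\Sigma_1B)(B+aI)^{-1}.
$$

Let $r$ be a product of $k$ such functions. By telescoping, $\Sigma_1-r(B)\Sigma_1r(B)$ is bounded above by a positive semidefinite matrix of rank at most $kp$. Weyl's inequality yields $\sigma_{kp+i}\le\|r(B)\|_2^2\sigma_i$.

By Lemma 1(iii), the spectrum of $B$ lies in $[b,4^hb]$, where $b=\mu^2/\|D\|_2^2$. We have $|r_a|\le1$ on $(0,\infty)$ and $|r_a|\le1/3$ on $[a/2,2a]$. Using each of the shifts $2b,8b,\dots,2\cdot4^{h-1}b$ exactly $j$ times gives $k=jh$ and $\|r(B)\|_2\le3^{-j}$. ∎

**Remark 2.1.** The exact rank is not bounded in terms of $p$. Let $H=\operatorname{diag}(b_i)$ with distinct $b_i>0$, and let $A=(1/(b_i+b_k))_{i,k}-\frac\theta2H^{-1}$. For small $\theta>0$ we have $A\succ0$ and $HA+AH=\mathbf 1\mathbf 1^T-\theta I$. Take $C=H^{1/2}$ and $D=C^{-1}(\tau HA+\mu I)$. Then $X_{\rm opt}=\tau A$ has full rank, while $p=1$ for small $\tau>0$.

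### 2.2 Projection onto an intersection of spectral norm balls

**Lemma 3.** *Let $E\in\mathbb R^{m\times d}$ with $m,d\le N$, let $A_1,\dots,A_J$ have $m$ rows, and let $\alpha>0$. Let $(Z_i)$ minimize*

$$
\tfrac12\Big\|\sum_iA_iZ_i-E\Big\|_F^2+\alpha\sum_i\|Z_i\|_*,
$$

*and put $R^\circ=E-\sum_iA_iZ_i$ and $M_i=A_iA_i^T$.*

(i) *We have $A_i^TR^\circ\in\alpha\,\partial\|Z_i\|_*$, and $R^\circ$ is the Frobenius norm projection of $E$ onto $\mathcal D=\{R:R^TM_iR\preceq\alpha^2I\text{ for all }i\}$.*

(ii) *Given $E$, the $M_i$ and $0<\xi<1$, a matrix $R$ with $\|R-R^\circ\|_F\le\xi\|E\|_F$ can be computed in $O\big(J^{3/2}d^{1/2}(Nd)^\omega\log(2Jd/\xi)\big)$ operations.*

*Proof.* The inclusions are the optimality conditions, and they give $R^\circ\in\mathcal D$. For $R\in\mathcal D$,

$$
\langle E-R^\circ,R\rangle=\sum_i\langle Z_i,A_i^TR\rangle\le\alpha\sum_i\|Z_i\|_*=\langle E-R^\circ,R^\circ\rangle,
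$$

which proves (i).

For (ii) we use the path-following theorem of [15, Section 3.2]. Suppose that a compact convex set has a $\nu$-self-concordant barrier and a known interior point $x_0$, and that $x_0-c(x-x_0)$ is feasible whenever $x$ is. Then $O(\sqrt\nu\log(2\nu/(c\zeta)))$ Newton steps minimize a linear function to within $\zeta$ times its variation on the set.

The case $E=0$ is trivial, so scale to $\|E\|_F=\alpha=1$. We minimize $\tau$ subject to $R\in\mathcal D$ and $\|R-E\|_F^2\le\tau\le3$, using the barrier

$$
-\sum_i\log\det(I-R^TM_iR)-\log(\tau-\|R-E\|_F^2)-\log(3-\tau).
$$

The $i$-th term is the standard log-determinant barrier of $\begin{pmatrix}I&A_i^TR\\R^TA_i&I\end{pmatrix}$. Increments of this matrix have rank at most $2d$, so by the Cauchy-Schwarz inequality the term has parameter at most $2d$. Hence $\nu\le2Jd+2$.

Feasible points satisfy $\|R\|_F\le3$, and $\mathcal D=-\mathcal D$. We may therefore take $x_0=(0,2)$ and $c=1/10$. With $\zeta=\xi^2/3$, the projection property gives

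$$
\|R-R^\circ\|_F^2\le\|R-E\|_F^2-\|R^\circ-E\|_F^2\le\xi^2.
$$

With $W=(I-R^TM_iR)^{-1}$, the Hessian of the $i$-th term is the quadratic form

$$
F\mapsto2\operatorname{trace}\big[WF^T(M_i+M_iRWR^TM_i)F\big]+2\operatorname{trace}\big[(WR^TM_iF)^2\big].
$$

Its matrix can be assembled in $O((Nd)^2)$ operations. The Newton system has order $md+1$, so each step costs $O(J(Nd)^\omega)$. ∎

## 3 A rational subspace method for NNRLS

Dividing $C$ by $a$, $D$ by $b$ and $\mu$ by $ab$ gives an equivalent problem with the same $p$ and $\rho$. From now on we therefore assume

$$
\|C\|_2\le1,\qquad\|D\|_2\le1,\qquad\mu=1/\rho.\tag{4}
$$

Upper bounds on the two norms may be used for this scaling, with $\rho$ enlarged accordingly. Since $p\ge1$, we have $\mu<\|D\|_2\le1$. Fix $0<\varepsilon<1$ and set

$$
h=\lceil\log_22\rho\rceil,\qquad\eta=\frac{\varepsilon}{576N},\qquad q=\min\big\{N,\ \lceil\log_9(4\rho/\eta)\rceil hp\big\},
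$$

$$
L=\lceil\log_2(2\rho/\sqrt\varepsilon)\rceil,\qquad\mathcal S=\{2^i:i=-L,\dots,L\}.
$$

Lemmas 1 and 2 give

$$
\|X_{\rm opt}\|_F\le\tfrac\rho2\|D\|_F,\qquad\|X_{\rm opt}-[X_{\rm opt}]_q\|_F\le\tfrac\eta8\|D\|_F.\tag{5}
$$

Let $V_+\in\mathbb R^{\ell\times p}$ have orthonormal columns and satisfy

$$
\|G(I-V_+V_+^T)\|_2\le\mu.\tag{6}
$$

The leading right singular vectors of $G$ are one choice. Algorithm 1 builds a search subspace from an iterate $X$ and a bound $\Delta$ on its error.

---

**Algorithm 1** Construction of the search subspace.

**Input:** $X$, $\Delta>0$ and $V_+$. **Output:** a subspace $\mathcal U\subseteq\mathbb R^n$.

1. Let $V\in\mathbb R^{\ell\times d}$ be an orthonormal basis of $\mathcal R(V_+)+\mathcal R(X^T)$, and put $P=I-VV^T$.
2. Set $\lambda=\frac1{12}\sqrt{\Delta/q}$ and $\beta=2^L\rho\|D\|_F^2/\lambda$.
3. For $s\in\mathcal S$, form
$$
K_s=\mu I+\frac\lambda sH-\frac{GPG^T}{\mu+\lambda s},\qquad M_s=CK_s^{-1}C^T.
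$$
4. Compute $R$ with $\|R-R^\circ\|_F\le\sqrt\Delta/(2+2\beta)$, where $R^\circ$ is the projection of $DV$ onto
$$
\{R\in\mathbb R^{m\times d}:R^TM_sR\preceq\mu I\text{ for all }s\in\mathcal S\}.
$$
5. Return $\mathcal U=\mathcal R(X)+\sum_{s\in\mathcal S}\mathcal R(K_s^{-1}C^TR)$.

---

By (6), $\|GP\|_2\le\mu$. Hence $K_s\succ(\lambda/s)H\succeq0$, so the algorithm is well defined and

$$
\|M_s\|_2\le s/\lambda\le2^L/\lambda.\tag{7}
$$

The constraints in step 4 are equivalent to $C^TRR^TC\preceq\mu K_s$. For $\lambda=0$ they would say that the residual $RV^T+DP$ satisfies the dual constraint $\|C^T(RV^T+DP)\|_2\le\mu$. Step 4 is thus a relaxed dual problem with $d$ columns instead of $\ell$.

### 3.1 Convergence analysis

We show that minimizing $f$ over $\mathcal U$ reduces the error bound by a definite factor. Removing the part of the quadratic term that lies outside $\mathcal R(V)$ gives

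$$
\begin{aligned}
g(Y)&:=f(Y)-\tfrac12\|CYP\|_F^2\\
&=\tfrac12\|CYV-DV\|_F^2+\tfrac12\|DP\|_F^2-\langle G,YP\rangle+\mu\|Y\|_*.
\end{aligned}
$$

The function $g$ is convex, $g\le f$, and $g(X)=f(X)$ because $XP=0$.

A *list* $\mathcal F$ is a finite family of triples $(u_i,w_i,s_i)\in\mathbb R^n\times\mathbb R^d\times\mathcal S$. Its cost is

$$
c(\mathcal F)=\tfrac12\Big\|C\sum_iu_iw_i^T-DV\Big\|_F^2+\tfrac12\|DP\|_F^2+\tfrac12\sum_i\big(u_i^TK_{s_i}u_i+\mu\|w_i\|_2^2\big).
$$

We need two lemmas. The first compares lists with matrices.

**Lemma 4.**

(i) *For every list $\mathcal F$ there is a matrix $Y$ with $\mathcal R(Y)\subseteq\operatorname{span}\{u_i\}$ and*
$$
g(Y)+\lambda\|CYP\|_F\le c(\mathcal F).
$$

(ii) *For every $Y$ of rank at most $q$ there is a list $\mathcal F$ with*
$$
c(\mathcal F)\le g(Y)+\lambda\sqrt q\,\big(\tfrac54\|CYP\|_F+2^{1-L}\|Y\|_F\big).
$$

*Proof.* For $u\in\mathbb R^n$, $s\in\mathcal S$ and $y\in\mathcal R(P)$, completing the square in $y$ gives

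$$
\tfrac12u^TK_su\le\tfrac\mu2\big(\|u\|_2^2+\|y\|_2^2\big)-u^TGy+\tfrac\lambda2\big(s^{-1}\|Cu\|_2^2+s\|y\|_2^2\big),
$$

with equality for $y=PG^Tu/(\mu+\lambda s)$.

Given a list and vectors $y_i\in\mathcal R(P)$, put $v_i=Vw_i+y_i$ and $Y=\sum_iu_iv_i^T$. Then $YV=\sum_iu_iw_i^T$ and $YP=\sum_iu_iy_i^T$. Summing over $i$ yields

$$
c(\mathcal F)\le g(Y)+\mu\Big(\sum_i\frac{\|u_i\|_2^2+\|v_i\|_2^2}2-\|Y\|_*\Big)+\frac\lambda2\sum_i\Big(\frac{\|Cu_i\|_2^2}{s_i}+s_i\|y_i\|_2^2\Big).\tag{8}
$$

For (i), choose the $y_i$ so that (8) is an equality. The middle term is nonnegative. The last term is at least $\lambda\sum_i\|Cu_i\|_2\|y_i\|_2\ge\lambda\|CYP\|_F$.

For (ii), use the SVD to write $Y=F_1F_2^T$, where the factors have at most $q$ columns and $\|F_1\|_F^2=\|F_2\|_F^2=\|Y\|_*$. Multiplying both factors on the right by the same orthogonal matrix, we may assume that $F_2^TPF_2$ is diagonal. Let $u_i$ and $v_i$ be their columns, and put $w_i=V^Tv_i$ and $y_i=Pv_i$. The middle term of (8) vanishes. The $y_i$ are mutually orthogonal, so

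$$
\sum_i\|Cu_i\|_2\|y_i\|_2\le\sqrt q\,\Big(\sum_i\|Cu_i\|_2^2\|y_i\|_2^2\Big)^{1/2}=\sqrt q\,\|CYP\|_F.
$$

For all $a,b\ge0$,

$$
\min_{s\in\mathcal S}\tfrac12(a^2/s+sb^2)\le\tfrac54ab+2^{-L}(a^2+b^2).
$$

Indeed, take $s=2^{-L}$ if $a\le2^{-L}b$, take $s=2^L$ if $a\ge2^Lb$, and otherwise take $s$ within a factor two of $a/b$. Choose $s_i$ in this way for $a=\|Cu_i\|_2$ and $b=\|y_i\|_2$. Since

$$
\sum_i\big(\|Cu_i\|_2^2+\|y_i\|_2^2\big)\le2\|Y\|_*\le2\sqrt q\,\|Y\|_F,
$$

assertion (ii) follows from (8). ∎

The second lemma shows that step 4 solves the minimization over all lists, up to a small error.

**Lemma 5.** *There is a list $\mathcal F'$ whose vectors $u_i'$ lie in $\mathcal U$ and for which $c(\mathcal F')\le\inf_{\mathcal F}c(\mathcal F)+\Delta/8$.*

*Proof.* Let $(Z_s)$ minimize the convex function

$$
\tfrac12\Big\|\sum_{s\in\mathcal S}CK_s^{-1/2}Z_s-DV\Big\|_F^2+\tfrac12\|DP\|_F^2+\sqrt\mu\sum_{s\in\mathcal S}\|Z_s\|_*,\tag{9}
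$$

and let $c^\circ$ be the minimum. For any list, evaluate (9) at the matrices $K_s^{1/2}\sum_{i:s_i=s}u_iw_i^T$. The triangle inequality and the arithmetic-geometric mean inequality show that $c^\circ\le c(\mathcal F)$.

By Lemma 3(i), the residual of (9) is the matrix $R^\circ$ of step 4, and $K_s^{-1/2}C^TR^\circ\in\sqrt\mu\,\partial\|Z_s\|_*$. Hence $K_s^{-1/2}C^TR^\circ z=\sqrt\mu\,x$ for every term $\sigma xz^T$ in the compact SVD of $Z_s$. To this term we assign the triple $(u,w,s)$ with

$$
w=(\sigma/\sqrt\mu)^{1/2}z,\qquad u=K_s^{-1}C^TR^\circ w.
$$

Then $K_s^{1/2}uw^T=\sigma xz^T$ and $u^TK_su=\mu\|w\|_2^2=\sqrt\mu\,\sigma$. The resulting list has cost $c^\circ$, so it minimizes $c$. Comparing with $Z_s=0$ in (9) also gives $\mu\sum_i\|w_i\|_2^2\le\frac12\|D\|_F^2$. With (7), this implies

$$
\sum_i\|M_{s_i}\|_2\|w_i\|_2^2\le\beta.
$$

Now replace $u_i$ by $u_i'=K_{s_i}^{-1}C^TRw_i\in\mathcal U$, and put $F=R-R^\circ$. The cost is quadratic in $(u_i)$, and its gradient vanishes at the minimizing list. Therefore

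$$
\begin{aligned}
c(\mathcal F')-c^\circ&=\tfrac12\Big\|\sum_iM_{s_i}Fw_iw_i^T\Big\|_F^2+\tfrac12\sum_iw_i^TF^TM_{s_i}Fw_i\\
&\le\tfrac12(\beta^2+\beta)\|F\|_F^2\le\Delta/8.
\end{aligned}
$$

This completes the proof. ∎

**Theorem 1.** *Assume (4) and (6). If $\Delta\ge\varepsilon\|D\|_F^2$ and $f(X)-f_{\rm opt}\le\Delta$, then the subspace returned by Algorithm 1 satisfies*

$$
\min_{\mathcal R(Y)\subseteq\mathcal U}f(Y)-f_{\rm opt}\le\Big(1-\frac1{288q}\Big)\Delta.
$$

*Proof.* Let $\widehat X=[X_{\rm opt}]_q$. By (3) and (5), $f(\widehat X)-f_{\rm opt}\le\Delta/8$. Since $XP=0$, (3) also gives

$$
\|C\widehat XP\|_F\le\|C(\widehat X-X)\|_F\le\sqrt{\Delta/4}+\sqrt{2\Delta}\le2\sqrt\Delta.
$$

By (5) and the choice of $L$, we have $2^{1-L}\|\widehat X\|_F\le\frac12\sqrt\Delta$. Lemma 4(ii) now yields

$$
\inf_{\mathcal F}c(\mathcal F)\le f(\widehat X)+3\lambda\sqrt{q\Delta}\le f_{\rm opt}+\tfrac38\Delta.
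$$

By Lemma 5 and Lemma 4(i), there is a matrix $Y$ with $\mathcal R(Y)\subseteq\mathcal U$ and

$$
g(Y)+\lambda\chi\le f_{\rm opt}+\tfrac12\Delta,\qquad\text{where }\chi=\|CYP\|_F.
$$

For $0\le\tau\le1$, the matrix $X_\tau=(1-\tau)X+\tau Y$ has its range in $\mathcal U$. Since $g$ is convex and $X_\tau P=\tau YP$,

$$
f(X_\tau)-f_{\rm opt}=g(X_\tau)+\tfrac12\tau^2\chi^2-f_{\rm opt}\le\big(1-\tfrac\tau2\big)\Delta-\tau\lambda\chi+\tfrac12\tau^2\chi^2.
$$

If $\chi\le\lambda$, then $\tau=1$ gives the bound $\Delta/2$. Otherwise $\tau=\lambda/\chi$ gives the bound $\Delta-\lambda^2/2=\Delta-\Delta/(288q)$. ∎

**Remark 3.1.** The source of convexity is the non-strict inequality $\|GP\|_2\le\mu$, which makes every $K_s$ positive definite. Singular values of $G$ near $\mu$ may make $K_s$ ill-conditioned. They do not affect the contraction factor, because $K_s$ is inverted.

## 4 Restart method

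The dimension of $\mathcal U$ can exceed the rank of $X$ by a logarithmic factor, so repeated steps could make the rank grow geometrically. We prevent this by truncating after every step. The truncation is harmless because projecting the problem does not increase $p$. Put $\Lambda=\log_2(2N\rho/\varepsilon)$, so that $q=O(p\Lambda^2)$ and $|\mathcal S|=O(\Lambda)$.

**Lemma 6.** *Assume (4), and let $Q\in\mathbb R^{n\times t}$ have orthonormal columns. In $O(t^{1/2}(Nt)^\omega\Lambda)$ operations one can compute a factored matrix $X^+$ of rank at most $q$ such that*

$$
f(X^+)\le\min_{\mathcal R(X)\subseteq\mathcal R(Q)}f(X)+\eta\|D\|_F^2.
$$

*Proof.* Let $\delta=\sqrt\eta/\rho$, and consider NNRLS with the data

$$
C'=\begin{pmatrix}CQ\\\delta I\end{pmatrix},\qquad D'=\begin{pmatrix}D\\0\end{pmatrix}.
$$

Its objective is $f(QY)+\frac12\delta^2\|Y\|_F^2$, and it has a unique minimizer $Y^\circ$. By Lemma 1(ii), a minimizer of $f(QY)$ has Frobenius norm at most $\rho\|D\|_F/2$. Comparing $Y^\circ$ with that minimizer and with zero, we obtain

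$$
f(QY^\circ)\le\min_Yf(QY)+\tfrac\eta8\|D\|_F^2,\qquad\|CQY^\circ-D\|_F\le\|D\|_F.\tag{10}
$$

The matrix $C'^TD'=Q^TG$ has at most $p$ singular values above $\mu$, and $\|C'\|_2\le2$. Lemmas 1 and 2 therefore give $\|Y^\circ-[Y^\circ]_q\|_F\le\eta\|D\|_F/8$.

Compute economy-size factorizations $C'=\widehat QT$ and $\widehat Q^TD'=EW^T$. Here $\widehat Q$ and $W$ have orthonormal columns, $T$ is of order $t$, and $E$ has at most $t$ columns. Replacing $Y$ by $YWW^T$ does not increase the objective. Hence $Y^\circ=\Theta^\circ W^T$, where $\Theta^\circ$ minimizes $\frac12\|T\Theta-E\|_F^2+\mu\|\Theta\|_*$.

Apply Lemma 3 with $J=1$ to approximate the residual $E-T\Theta^\circ$. Since $\|T^{-1}\|_2\le1/\delta$, within the stated cost we obtain $Y=\Theta W^T$ with

$$
\|Y-Y^\circ\|_F\le\xi:=\eta\|D\|_F/(8\sqrt N).
$$

Set $X^+=Q[Y]_q$, which requires only the SVD of $\Theta$. Because $[Y]_q$ is a best approximation of rank at most $q$,

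$$
\|[Y]_q-Y^\circ\|_F\le\|[Y^\circ]_q-Y^\circ\|_F+2\xi\le\tfrac38\eta\|D\|_F.
$$

By (10), passing from $QY^\circ$ to $X^+$ increases the least squares term by at most $(\frac38+\frac9{128})\eta\|D\|_F^2$. It increases the penalty by at most $\mu\sqrt N\xi\le\frac\eta8\|D\|_F^2$, since $\|[Y]_q\|_*\le\|Y\|_*$ and $\mu\le\|D\|_F$. Adding these errors to (10) proves the lemma. ∎

---

**Algorithm 2** A restarted rational subspace method for NNRLS (1).

**Input:** $C$, $D$, $\mu$ satisfying (4), and $\varepsilon$. **Output:** $X$.

1. Compute $p$ and a matrix $V_+$ satisfying (6). Set $X=0$ and $\Delta=\|D\|_F^2$.
2. While $\Delta>\varepsilon\|D\|_F^2$:
   - obtain $\mathcal U$ from Algorithm 1, and compute an orthonormal basis $Q$ of it;
   - replace $X$ by the matrix $X^+$ of Lemma 6 (by $0$ if $\mathcal U=\{0\}$);
   - replace $\Delta$ by $\big(1-\frac1{576q}\big)\Delta$.

---

**Theorem 2.** *Let $C$, $D$ and $\mu>0$ be any data with $p\ge1$, and let $0<\varepsilon<1$. After the scaling (4), Algorithm 2 returns a matrix $X$ of rank $O(p\Lambda^2)$ with*

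$$
f(X)-f_{\rm opt}\le\varepsilon\|D\|_F^2.
$$

*It makes $O(p\Lambda^3)$ restarts. In the exact arithmetic model of Section 1, its total number of operations is at most*

$$
p^{\omega+3/2}N^\omega\Lambda^{O(1)},\qquad\Lambda=\log_2(2N\rho/\varepsilon),
$$

*up to a constant factor.*

*Proof.* Initially $f(X)-f_{\rm opt}\le\Delta$. Inside the loop, $q\le N$ gives $\eta\|D\|_F^2\le\Delta/(576q)$. Theorem 1 and Lemma 6 then imply

$$
f(X^+)-f_{\rm opt}\le\Big(1-\frac1{288q}+\frac1{576q}\Big)\Delta=\Big(1-\frac1{576q}\Big)\Delta.
$$

So the inequality $f(X)-f_{\rm opt}\le\Delta$ is preserved, and the loop ends after at most $\lceil576q\ln(1/\varepsilon)\rceil$ restarts. Every iterate has rank at most $q$.

It remains to count operations. For the scaling (4) we may use Frobenius norms. This enlarges $\rho$ by at most a factor $N$, and $\Lambda$ by at most a factor two.

In step 1, the symmetric indefinite factorization of [6] writes $G^TG-\mu^2I=FBF^T$ in $O(N^\omega)$ operations. Here $F$ is nonsingular and $B$ is block diagonal with blocks of order at most two. After diagonalizing these blocks, we may assume that $B$ is diagonal. By Sylvester's law of inertia, it has exactly $p$ positive entries. Let $V_+$ be an orthonormal basis of the corresponding columns of $F$. Then $G^TG-\mu^2I$ is negative semidefinite on $\mathcal R(V_+)^\perp$, which is (6).

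In each restart, $d\le p+q\le2q$. Forming the matrices $K_s^{-1}$ and $M_s$ costs $O(N^\omega\Lambda)$. Since $\|D\|_F^2\le N$ and $\Delta>\varepsilon\|D\|_F^2$, we have $\beta\le12\cdot2^L\rho N/\sqrt\varepsilon$. Step 4 of Algorithm 1 therefore needs a relative accuracy $\xi$ with $\log(1/\xi)=O(\Lambda)$. By Lemma 3, it costs $q^{\omega+1/2}N^\omega\Lambda^{O(1)}$ operations.

Since $\dim\mathcal U\le q+|\mathcal S|d=O(q\Lambda)$, the same bound covers the orthonormal bases and Lemma 6. Multiplying by the $O(q\Lambda)$ restarts and using $q=O(p\Lambda^2)$ completes the proof. ∎

**Remark 4.1.** Because $p\le\operatorname{rank}(X_{\rm opt})$, every instance whose solution has bounded rank is solved in $N^\omega\Lambda^{O(1)}$ operations. The rank need not be known in advance. Up to logarithmic factors, the bound is polynomially smaller than $N^{2\omega}$ for all $p\le\sqrt N$. If $m\gg n$, a preliminary QR factorization of $C$ replaces $m$ by $n$ and leaves $G$ unchanged.

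## 5 A truncated PSB method

Suppose now that $C$ and $C^T$ can only be applied to vectors. The block PSB process expands $\ell$ directions at each step. We expand only the dominant directions of the minimizer of a lower model of $f$. Every lower model has the same matrix $G$, so Lemma 2 bounds the number of these directions. Set

$$
q'=\lceil\log_9(2\rho/\sqrt\varepsilon)\rceil hp,\qquad\tau=\frac1{2\rho},\qquad k_{\max}=\lceil2\rho\ln(1/\varepsilon)\rceil.
$$

---

**Algorithm 3** A truncated PSB method for NNRLS (1).

**Input:** $C$, $D$, $\mu$ satisfying (4), and $\varepsilon$. **Output:** $X_{k_{\max}}$.

1. Let $Q_0$ be an orthonormal basis of $\mathcal R(D)$. Compute $C^TQ_0$, and from it $G$ and $p$. Set $X_0=0$.
2. For $k=0,\dots,k_{\max}$:
   - let $Y_k$ minimize $f_k(Y)=\frac12\|Q_k^T(CY-D)\|_F^2+\mu\|Y\|_*$, and put $\widehat Y_k=[Y_k]_{q'}$;
   - if $k\ge1$, set $X_k=(1-\tau)X_{k-1}+\tau\widehat Y_k$;
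   - if $k<k_{\max}$, extend $Q_k$ to an orthonormal basis $Q_{k+1}$ of $\mathcal R(Q_k)+\mathcal R(C\widehat Y_k)$, and apply $C^T$ to the new columns.

---

The models $f_k$ need not be strongly convex. The next lemma takes the place of strong convexity.

**Lemma 7.** *Assume (4). If $\|X\|_2\le\rho$, then $\|X-X_{\rm opt}\|_F^2\le2\rho^2(f(X)-f_{\rm opt})$.*

*Proof.* Let $F=X-X_{\rm opt}$. By (2), $(I-SS^T)X_{\rm opt}=0$, so

$$
\|F\|_F^2=\|S^TF\|_F^2+\operatorname{trace}\big[X^T(I-SS^T)X\big].
$$

By Lemma 1(i), the first term is at most $\rho^2\|CF\|_F^2$. If $X=\sum_i\theta_ix_iz_i^T$ is an SVD, the second term equals

$$
\sum_i\theta_i^2\big(1-\|S^Tx_i\|_2^2\big)\le2\rho\sum_i\theta_i(1-x_i^TSz_i)=2\rho^2\mu\big(\|X\|_*-\langle S,X\rangle\big).
$$

The assertion follows from (3). ∎

**Theorem 3.** *Assume (4), $p\ge1$ and $0<\varepsilon<1$, and suppose that the models $f_k$ are minimized exactly. Then Algorithm 3 returns $X$ with $f(X)-f_{\rm opt}\le\varepsilon\|D\|_F^2$. The number of products of $C$ or $C^T$ with a vector is at most*

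$$
\ell+2q'k_{\max}=\ell+O\big(p\rho\log^3(2\rho/\varepsilon)\big).
$$

*Proof.* The model $f_k$ is determined by $C^TQ_k$ and $Q_k^TD$, so minimizing it requires no further products. Each extension uses at most $q'$ products with $C$ and $q'$ with $C^T$. This gives the count.

Since $\mathcal R(D)\subseteq\mathcal R(Q_k)$, we have $(Q_k^TC)^T(Q_k^TD)=G$ and

$$
f(Y)-f_k(Y)=\tfrac12\|(I-Q_kQ_k^T)CY\|_F^2.\tag{11}
$$

Thus $f_k\le f_{k+1}\le f$, and each $f_k$ is an NNRLS objective satisfying (4) with the same $p$. Put $\phi_k=f_k(Y_k)$ and $e=\sqrt\varepsilon\|D\|_F/4$. Lemmas 1 and 2 and identity (3), applied to $f_k$, give

$$
\|Y_k\|_2\le\rho,\qquad\|Y_k-\widehat Y_k\|_F\le e,\qquad f_k(\widehat Y_k)\le\phi_k+\tfrac12e^2.
$$

Lemma 7, applied to $f_k$, gives

$$
\|Y_{k+1}-Y_k\|_F^2\le2\rho^2\big(f_k(Y_{k+1})-\phi_k\big)\le2\rho^2(\phi_{k+1}-\phi_k).
$$

The columns of $CX_k$ and $C\widehat Y_k$ lie in $\mathcal R(Q_{k+1})$. Hence (11) and the convexity of $f_{k+1}$ imply

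$$
\begin{aligned}
f(X_{k+1})&\le f_{k+1}(X_{k+1})+\tfrac12\tau^2\|\widehat Y_{k+1}-\widehat Y_k\|_F^2\\
&\le(1-\tau)f(X_k)+\tau\big(\phi_{k+1}+\tfrac12e^2\big)+2\rho^2\tau^2(\phi_{k+1}-\phi_k)+4\tau^2e^2.
\end{aligned}
$$

Since $2\rho^2\tau^2=\frac12\le1-\tau$, it follows that

$$
f(X_{k+1})-\phi_{k+1}\le(1-\tau)\big(f(X_k)-\phi_k\big)+3\tau e^2.
$$

Finally, $0\le\phi_k\le f_{\rm opt}$ and $(1-\tau)^{k_{\max}}\le\varepsilon$. Therefore

$$
f(X_{k_{\max}})-f_{\rm opt}\le\tfrac\varepsilon2\|D\|_F^2+3e^2\le\varepsilon\|D\|_F^2.
$$

This completes the proof. ∎

**Remark 5.1.** The rate in [7] is governed by the condition number $\varkappa$ of $H+(\mu/\sigma_1)I$, and Lemma 1(ii) gives $\varkappa\le1+\rho^2/4$. In terms of $\rho$, that analysis guarantees about $\ell\rho$ products, up to logarithmic factors. Theorem 3 lowers this to $\ell+p\rho$. There need be no gain if $p$ is comparable to $\ell$, or if $\varkappa$ is much smaller than $\rho^2$.

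## 6 Conclusions

We have bounded the cost of NNRLS in terms of the number $p$ of singular values of $C^TD$ above $\mu$, without assuming a spectral gap, strong convexity or strict complementarity.

First, a convex problem with few columns yields a search subspace on which the error bound contracts by the factor $1-1/(288q)$, where $q=O(p\Lambda^2)$. Second, restarting gives an algorithm that uses $p^{\omega+3/2}N^\omega\Lambda^{O(1)}$ exact operations, which is nearly matrix multiplication time for bounded rank. Third, when projected problems are solved exactly, $\ell+p\rho$ matrix-vector products suffice up to logarithmic factors. This answers the question of [7] on large $\ell$ as far as the number of products is concerned, provided that $p\ll\ell$.

These are complexity results. We have not studied rounding errors or run numerical experiments, and the constants are not tuned. The best possible exponent of $p$ in Theorem 2 remains open.
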